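\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{url}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\tv}[1]{\left\| #1 \right\|}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\MM}{\mathbb{M}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator*{\hilb}{hilb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment*{proof}{\begin{trivlist}\item[]
    \noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\begin{document}

\begin{titlepage}

\title{From Algorithmic Mutual Information to Random Facts:\\
  A Converse with the Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A stationary source is called perigraphic if a computable predictor
  can infer from its texts a power-law number of bits of a fixed
  Martin-L\"of random sequence. D\k{e}bowski showed that such a source
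  obeys Hilberg's power law for algorithmic mutual information. We
  prove a converse for individual, possibly uncomputable, sources and
  determine its cost. If a source has short memory and both its
  algorithmic mutual information and its unifilar order estimator grow
  with exponent $\beta<1$, then the number of inferable random bits
  grows with exponent at least $\beta/(1+\beta)$. This exponent is
  optimal, being attained by Oracle processes with noisy answers. The
  same sharp bound holds for an algorithmic version of the
  G\'acs-K\"orner common information, with no assumption on the order
  estimator. More generally, a polynomially mixing source whose order
  estimator has an exponent below one is perigraphic if and only if
  its expected Kolmogorov complexity exceeds its block entropy by a
  power of the block length infinitely often. The assumption on the
  estimator cannot be simply dropped: we construct a short-memory
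  source with mutual information exponent $1/2$ which is not
  perigraphic.
\end{abstract}

\end{titlepage}

\section{Introduction}
\label{secIntro}

Write $K(w)$ for the prefix Kolmogorov complexity of a string $w$ and
put $J(u;w):=K(u)+K(w)-K(u,w)$ \cite{LiVitanyi08}. In its algorithmic
form, Hilberg's hypothesis \cite{Hilberg90} says that two adjacent
blocks of $n$ symbols of a text in natural language share about
$n^\beta$ bits of information $J$, where $0<\beta<1$. D\k{e}bowski
\cite{Debowski11,Debowski18} proposed a semantic explanation: texts
keep describing the same infinite collection of independent facts. He
modeled the facts as bits of an algorithmically random sequence and
called a source perigraphic if the number of facts that can be
effectively inferred from a text grows like a power of its length. The
results of \cite{Debowski18,Debowski20} yield the theorem about facts
and words
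\begin{align}
  \label{Chain}
  \beta_F\le\beta_2\le\beta_{\MM}.
\end{align}
Here $\beta_F$, $\beta_2$, and $\beta_{\MM}$ are the growth exponents
of the number of facts, of algorithmic mutual information, and of an
estimator of the number of unifilar hidden states, which plays the
role of vocabulary size. All three coincide for the Oracle processes
of \cite{Debowski20}.

The first inequality in (\ref{Chain}) leads from the explanation to
the phenomenon. To learn from Hilberg's law that texts describe facts,
we need the opposite direction. One exception is evident, since
already the Shannon mutual information of a computable source may
follow a power law. But even when the Shannon information is bounded,
two known theorems speak against a converse. G\'acs and K\"orner
\cite{GacsKorner73} showed that mutual information need not correspond
to any string obtainable from both arguments. Miller \cite{Miller11}
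showed that a sequence of linearly growing complexity need not compute
any random sequence. We know of no published converse, and the recent
paper \cite{Debowski25} asks for intrinsic information-theoretic
conditions under which a source contains reusable knowledge.

In this paper we prove a converse and find its exact exponent. No
prior over sources is assumed, so the statements concern each source
separately. There are four results:
\begin{itemize}
\item The main one concerns sources with short memory, whose mixing
  coefficients and conditional entropies converge faster than any
  power law. If $\beta_2=\beta_{\MM}=\beta<1$ for such a source, then
  (Theorem~\ref{theoSharp})
  \begin{align}
    \label{Main}
    \frac{\beta}{1+\beta}\le\beta_F\le\beta.
  \end{align}
  One computable predictor serves all these sources. The lower bound
  is an equality for Oracle processes in which the oracle bits are
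  replaced by coins with typical biases (Theorem~\ref{theoNoisy}). Thus
  neither end of (\ref{Main}) can be improved.
\item For the wider class of polynomially mixing sources with
  $\beta_{\MM}<1$, we characterize perigraphicness. It holds exactly
  when the gap between expected Kolmogorov complexity and Shannon
  entropy has a positive growth exponent (Theorem~\ref{theoIff}).
\item An analogy between facts and the G\'acs-K\"orner common
  information was suggested in \cite{Debowski20}. We make it
  quantitative. For every short-memory source with $\beta_2<1$, the
  algorithmic common information has an exponent between
  $\beta_2/(1+\beta_2)$ and $\beta_2$ (Theorem~\ref{theoCommon}). Both
  bounds are again attained.
\item For facts, as opposed to common information, Hilberg's law alone
  does not suffice. There is a short-memory source with countably many
  unifilar states such that $\beta_2=1/2$ and $\beta_F=0$
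  (Theorem~\ref{theoDeep}). So the rightmost quantity in (\ref{Chain})
  is more than an upper bound. When it is less than one, it guarantees
  that the shared information is accessible to a procedure that always
  halts.
\end{itemize}

For language modeling, these results say that within the short-memory
class the semantic explanation has no competitor: Hilberg's law and a
sublinear power law for vocabulary jointly force the presence of
facts. Facts may nevertheless be polynomially fewer than shared bits.
Hilberg's original exponent $1/2$ guarantees exponent $1/3$ and no
more. Our results have two limitations. We do not claim that the
mixing assumptions are the weakest possible, and we do not know
whether our bound for $\beta_F$ is optimal when $\beta_2<\beta_{\MM}$.

The proofs draw on several areas. Turning a code into an estimator is
standard, see \cite{YangBarron99}. To make different texts select the
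same model, we combine a tempered posterior \cite{McSherryTalwar07}
with correlated sampling \cite{KleinbergTardos02}. This combination
and its quadratic overhead are familiar from replicable learning
\cite{Impagliazzo22,Bun23}, where related lower bounds come from
isoperimetry \cite{Hopkins24}. Those algorithms share random coins,
which our predictor lacks. We reduce the coins to a short seed as in
\cite{Newman91} and make the same seed drive an extractor of
Kolmogorov complexity, cf.\ \cite{Fortnow11}. Counting halted programs
is a device from algorithmic statistics \cite{Vereshchagin04}, the use
of hypercontractivity against common randomness follows
\cite{BogdanovMossel11}, and the last example is inspired by logical
depth \cite{Bennett88}.

The exposition is linear. Sections~\ref{secNotions} and
\ref{secUpper} contain definitions and the easy direction.
Section~\ref{secModels} passes from codes to finite models of the
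source. Section~\ref{secStable} shows how most texts can agree on one
model, and Section~\ref{secFacts} converts such models into random
facts. Section~\ref{secConverse} states and proves the converse
theorems. Sections~\ref{secNoisy} and \ref{secDeep} present the two
examples. We write $\log$ and $\ln$ for logarithms to bases $2$ and
$e$, $\E$ for expectation, and
$\tv{\mu-\nu}:=\sup_A\abs{\mu(A)-\nu(A)}$.

\section{Basic notions}
\label{secNotions}

This section collects the quantities to be compared. Let
$(X_i)_{i\in\mathbb{Z}}$ be a stationary process with distribution $P$
over a finite alphabet $\XX$, $\abs{\XX}\ge 2$. Put
$h_k:=H(X_0|X_{-k}^{-1})$ and $h:=\lim_k h_k$. Power-law growth is
measured by the Hilberg exponent
\begin{align}
  \hilb_{n\to\infty}s(n):=
  \limsup_{n\to\infty}\frac{\log\max\{1,s(n)\}}{\log n}.
\end{align}
With $\Delta(n):=\E K(X_1^n)-H(X_1^n)\ge 0$, we define
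\begin{align}
  \beta_1&:=\hilb_{n\to\infty}[H(X_1^n)-nh],
  &
  \beta_2&:=\hilb_{n\to\infty}[\E K(X_1^n)-nh],
  &
  \delta&:=\hilb_{n\to\infty}\Delta(n).
\end{align}
Clearly $\beta_2=\max\{\beta_1,\delta\}$. For ergodic sources,
$\beta_1$ and $\beta_2$ are also the exponents of
$I(X_1^n;X_{n+1}^{2n})$ and of $\E J(X_1^n;X_{n+1}^{2n})$
\cite[Section 6]{Debowski20}.

By a \emph{code} we mean a computable function $Q$ from strings to
positive rationals which is a probability distribution on each
$\XX^n$. Its exponent is
\begin{align}
  \beta_Q:=\hilb_{n\to\infty}\E[-\log Q(X_1^n)-nh]\ge\beta_2.
\end{align}
The following example comes from \cite{Debowski20}. Let
$\hat{\mathbb{P}}(x|k)$ be the largest probability assigned to
$x\in\XX^n$ by a $k$-state unifilar source with a fixed initial state.
Let $\mathbb{P}$ be the mixture of the normalized functions
$\hat{\mathbb{P}}(\cdot|k)$ with weights $w_k:=1/(k(k+1))$. The
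unifilar order estimator is
\begin{align}
  \MM(x):=\min\{k:\hat{\mathbb{P}}(x|k)\ge w_n\mathbb{P}(x)\}\le n.
\end{align}
Function $\mathbb{P}$ is a code, and its exponent is denoted by
$\beta_3$. For ergodic sources, we have by
\cite[Theorem 5]{Debowski20}
\begin{align}
  \label{Words}
  \beta_2\le\beta_3\le\beta_{\MM}:=\hilb_{n\to\infty}\E\MM(X_1^n).
\end{align}

A binary sequence $z$ is \emph{random} if $K(z_1^m)\ge m-O(1)$. A
\emph{predictor} is a total computable function
$g:\mathbb{N}\times\XX^*\to\{0,1,2\}$.
\begin{definition}[cf.\ \cite{Debowski18,Debowski20}]
  Let $U_g(x|z):=\min\{i\ge 1:g(i,x)\neq z_i\}$ and
  \begin{align}
    \beta_F:=\sup_{g,z}\,\hilb_{n\to\infty}\E U_g(X_1^n|z),
  \end{align}
  where $g$ ranges over predictors and $z$ over random sequences. The
  source is perigraphic if $\beta_F>0$.
\end{definition}
A related quantity is the complexity of a fixed string that typical
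texts determine up to a logarithmic hint.
\begin{definition}
  Let $C_c(n)$ be the maximum of $K(w)$ over strings $w$ such that
  $P(K(w|X_1^n)\le c\log n)\ge 1/2$, and zero if there is none. The
  common information exponent is
  $\beta_C:=\sup_{c>0}\hilb_{n\to\infty}C_c(n)$.
\end{definition}

Finally, let $b(k)$ be the absolute regularity coefficient, i.e., the
supremum over $n$ of the distance $\tv{\cdot}$ between the law of
$(X_{-n}^0,X_{k+1}^{k+n})$ and the product of its two marginals. By
induction, the joint law of $T$ blocks separated by gaps of length $k$
lies within $Tb(k)$ of the product law.
\begin{definition}
  The source is polynomially mixing if $b(k)=O(k^{-a})$ for some
  $a>0$. It has short memory if $b(k)+h_k-h=O(k^{-a})$ for every
  $a>0$.
\end{definition}
Both conditions imply ergodicity. Short memory also implies that
$H(X_1^n)-nh$ is bounded, so that $\beta_1=0$ and $\beta_2=\delta$.

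\section{Upper bounds}
\label{secUpper}

We begin with the known direction, essentially due to
\cite{Debowski18}, in a form that we will reuse for the examples.
Recall the symmetry of information
$K(w,x)=K(w)+K(x|w,K(w))+O(1)$ \cite{LiVitanyi08}.
\begin{theorem}
  \label{theoUpper}
  For every stationary source, every fixed string $w$, and $n\le n'$,
  \begin{align}
    \label{Star}
    K(w)&\le\Delta(n)+\E K(w|X_1^n)+O(1),
    \\
    \label{Monotone}
    \Delta(n)&\le\Delta(n')+O(\log n').
  \end{align}
  Moreover, $\beta_F\le\delta$ and $\beta_C\le\delta$. For a predictor
  $g$ and a random $z$, we have $U_g(x|z)=O(n)$ uniformly in
  $x\in\XX^n$.
\end{theorem}
\begin{proof}
  We have $K(w)+K(x|w,K(w))\le K(x)+K(w|x)+O(1)$, whereas
  $\E K(X_1^n|w,K(w))\ge H(X_1^n)$ by the Kraft inequality. This gives
  (\ref{Star}). In the same way,
  $\E K(X_1^{n'})\ge\E K(X_1^n)+H(X_{n+1}^{n'}|X_1^n)-O(\log n')$,
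  which is (\ref{Monotone}).

  If $U_g(x|z)>m$ then $K(z_1^m|x)=O(\log m)$, whence
  $m\le K(x)+O(\log m)$. So $U_g(x|z)\le cn$ for an integer $c$. For
  $w=z_1^{cn}$ we have $K(w|x)\le cn-U_g(x|z)+O(\log n)$, and
  (\ref{Star}) yields $\E U_g(X_1^n|z)\le\Delta(n)+O(\log n)$.
  Finally, any $w$ in the definition of $C_c(n)$ satisfies
  $\E K(w|X_1^n)\le K(w)/2+O(\log n)$. Hence
  $C_c(n)\le 2\Delta(n)+O(\log n)$.
\end{proof}

\section{Models}
\label{secModels}

The object on which different texts are going to agree is an
approximation of a block distribution. In this section we show that an
accurate approximation must be complex and that a good code supplies
accurate approximations.

Fix a block length $\ell$ and let $p$ be the law of $X_1^\ell$. A
\emph{model} is a distribution $q$ on $\XX^\ell$ with positive
rational values. We use the divergence $D(p\|q):=\sum p\ln(p/q)$ and
the Hellinger metric $d$, where $d(p,q)^2:=\sum(\sqrt p-\sqrt q)^2$.
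This metric does not increase under marginalization and satisfies
$d(p,q)^2\le 2\tv{p-q}$. If $\ln(p/q)\le B$ everywhere, then
\begin{align}
  \label{Hellinger}
  d(p,q)^2\le D(p\|q)\le(2+B)\,d(p,q)^2,
\end{align}
see \cite{BirgeMassart98}. The second bound follows by summing the
elementary inequality $e^{-v}-1+v\le(2+\max\{v,0\})(1-e^{-v/2})^2$
with $v=\ln(p/q)$ and weights $p$.

\begin{theorem}
  \label{theoComplex}
  For every model $q$ and every $\nu\ge\ell$,
  \begin{align}
    K(q)\ge{}&\E K(X_1^\nu)-H(X_1^\ell)-(\nu-\ell)h_{\ell-1}
    \nonumber\\
    &-2(\nu-\ell+1)D(p\|q)-O(\log\nu).
  \end{align}
\end{theorem}
\begin{proof}
  Describe $X_1^\nu$ by $q$, $\nu$, and the Shannon-Fano codeword for
  the distribution
  $q(x_1^\ell)\prod_{i=\ell+1}^\nu q(x_i|x_{i-\ell+1}^{i-1})$. By the
  chain rule for divergence, the expected cost of each of these
  $\nu-\ell+1$ factors exceeds the corresponding entropy by at most
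  $D(p\|q)/\ln 2$ bits.
\end{proof}

The constructions that follow depend on several parameters, which we
fix once. The numerical constants have no significance.
\begin{definition}
  A setting is a tuple $(\ell,k,k',L,r)$ of positive integers with
  $k'\ge k$. It determines the numbers
  \begin{align}
    n&:=L(k+\ell), & B&:=\lceil\log(n\abs{\XX}^\ell)\rceil, &
    \Lambda&:=512Br,
    \nonumber\\
    t&:=10^4B\Lambda, & N&:=Lt(k'+\ell), & \eta&:=36B\Lambda/L,
  \end{align}
  and $S:=10^4(\lceil N\log\abs{\XX}\rceil+1)$. The setting fits the
  source $P$ and a positive rational distribution $Q$ on $\XX^n$ if
  \begin{align}
    \label{Fit}
    P\left(\ln\frac{P(X_1^n)}{Q(X_1^n)}\le r\right)\ge\frac14,
    \qquad b(k)\le\frac rL,
    \qquad Lt\,b(k')\le\frac1{100}.
  \end{align}
\end{definition}
Thus $r$ bounds the redundancy of $Q$ on $L$ segments of text. We will
reach accuracy $\eta$ using a text of length $N$ and one of $S$ seeds.
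Note that $B\ge2$ and $N\ge 5n$.

\begin{theorem}
  \label{theoPrior}
  From a setting and $Q$ one can compute a positive rational
  distribution $\pi$ on a set $\YY$ with $\abs{\YY}\le\abs{\XX}^n$, and
  models $q_y\ge 2^{-B}$ for $y\in\YY$, such that whenever the setting
  fits $P$ and $Q$,
  \begin{align}
    \label{Prior}
    \pi\{y:d(p,q_y)^2\le 250r/L\}\ge e^{-r}/16.
  \end{align}
\end{theorem}
\begin{proof}
  Divide $n$ symbols into $L$ segments of length $k+\ell$. Let $\YY$
  consist of all strings made of $j$ segments, $0\le j<L$. Put
  $\pi(y):=Q(y)/L$, where $Q(y)$ is the marginal probability of prefix
  $y$. Let $q'_y$ be the conditional law under $Q$, given $y$, of the
  last $\ell$ symbols of the next segment. Put
  $q_y:=(1-1/n)q'_y+\abs{\XX}^{-\ell}/n$, so that $q_y\ge2^{-B}$ and
  $d(q_y,q'_y)^2\le2/n$.

  Let $y_j$ denote the first $j$ segments of $X_1^n$. Let $P_j$ and
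  $Q_j$ be the conditional laws of the next segment given $y_j$, and
  let $p_j$ be the marginal of $P_j$ on the last $\ell$ symbols. The
  $P_j$-expectation of $\sqrt{Q_j/P_j}$ is
  $1-d(P_j,Q_j)^2/2\le\exp(-d(P_j,Q_j)^2/2)$. Conditioning
  successively, we obtain
  \begin{align}
    \E\left[\sqrt{\frac{Q(X_1^n)}{P(X_1^n)}}
    \exp\Big(\frac12\sum_{j}d(P_j,Q_j)^2\Big)\right]\le1.
  \end{align}
  Also $\E d(p,p_j)^2\le2b(k)\le 2r/L$. By the Markov inequality, each
  of the bounds
  \begin{align}
    \sum_jd(P_j,Q_j)^2\le\ln\frac{P(X_1^n)}{Q(X_1^n)}+6,
    \qquad
    \sum_jd(p,p_j)^2\le32r
  \end{align}
  fails with probability at most $1/16$. Let $A\subset\XX^n$ be the
  set of strings of positive probability on which both bounds hold and
  $\ln(P/Q)\le r$. Then $P(A)\ge1/8$, hence $Q(A)\ge e^{-r}/8$. On $A$,
  the triangle inequality gives
  \begin{align}
    \sum_jd(p,q_{y_j})^2\le3\,(32r+r+6+2)\le125r.
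  \end{align}
  So at least half of the $L$ prefixes of each string in $A$ belong to
  the set in (\ref{Prior}). Its $\pi$-measure is therefore at least
  $Q(A)/2$.
\end{proof}

\section{Stable selection}
\label{secStable}

Two texts will ordinarily lead to two different accurate models. To
make them agree, we read $t$ times more data than accuracy requires
and raise the likelihood to power $1/t$. The next theorem shows that
$t$ of about the size of the redundancy $r$ is enough. This is the
origin of the denominator $1+\beta$.

\begin{theorem}
  \label{theoGibbs}
  Let $\pi$ be a positive distribution on a finite set $\YY$ and let
  $q_y\ge2^{-B}$ be models, where $2\le B\le t$. Let
  $\omega=(\omega_1,\ldots,\omega_{Lt})$ be independent blocks with law
  $p$. Define distributions on $\YY$ by
  \begin{align}
    \label{Gibbs}
    G(y):=\frac{\pi(y)e^{-LD(p\|q_y)}}{Z},
    \qquad
    G_\omega(y)\propto\pi(y)\prod_{i=1}^{Lt}q_y(\omega_i)^{1/t},
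  \end{align}
  where $Z$ is the normalizing constant. Then
  $\E D(G\|G_\omega)\le(B/t)\ln(1/Z)$.
\end{theorem}
\begin{proof}
  Let $\psi(v):=e^{-v}-1+v$. The function
  $\psi(v)/v^2=\int_0^1(1-s)e^{-sv}ds$ is decreasing, equals $1/2$ at
  zero, and is at least $(B-1)/B^2\ge 1/(2B)$ at $B$. Considering
  $v\le0$ and $0\le v\le B$ separately, we see that
  $\psi(v/t)\le B\psi(v)/t^2$ for all $v\le B$.

  Put $v_y:=\ln(p/q_y)\le B$ and $D_y:=D(p\|q_y)$. Under $p$ we have
  $\E v_y=D_y$ and $\E\psi(v_y)\le D_y$. Using $\ln x\le x-1$,
  \begin{align}
    \label{Moment}
    \ln\E e^{-(v_y-D_y)/t}\le\E\psi(v_y/t)\le BD_y/t^2.
  \end{align}
  Let $W_y:=\exp(-\sum_i(v_y(\omega_i)-D_y)/t)$. Then
  $G_\omega(y)\propto G(y)W_y$, so
  \begin{align}
    D(G\|G_\omega)=-\sum_yG(y)\ln W_y+\ln\sum_yG(y)W_y.
  \end{align}
  We have $\E\ln W_y=0$, and $\E W_y\le(e^{LD_y})^{B/t}$ by
  (\ref{Moment}). Two applications of the Jensen inequality give
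  \begin{align}
    \E D(G\|G_\omega)\le\ln\sum_yG(y)(e^{LD_y})^{B/t}
    \le\frac Bt\ln\sum_yG(y)e^{LD_y}=\frac Bt\ln\frac1Z.
  \end{align}
\end{proof}

Next, we replace sampling from $G_\omega$ with a short list of
deterministic maps. It will matter that their number $S$ is only
linear in $N$.
\begin{theorem}
  \label{theoSelect}
  From a setting and $Q$ one can compute maps
  $\sigma_1,\ldots,\sigma_S$ from $\XX^N$ to models with the following
  property. If the setting fits $P$ and $Q$, then for at least $S/2$
  seeds $s$, called good, there is a model $q^s$ such that
  \begin{align}
    P(\sigma_s(X_1^N)=q^s)\ge3/4,
    \qquad D(p\|q^s)\le\eta.
  \end{align}
\end{theorem}
\begin{proof}
  Take $\pi$ and $q_y$ from Theorem~\ref{theoPrior}. We construct maps
  into $\YY$, to be composed with $y\mapsto q_y$. Let
  $\epsilon:=1/100$ and $\rho:=\sqrt{2\Lambda/L}$, and for $y\in\YY$
  let $\YY_y:=\{y':d(q_y,q_{y'})\le2\rho\}$. From a text $x\in\XX^N$
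  cut $Lt$ blocks of length $\ell$ separated by gaps $k'$, and let
  $G_x$ be the distribution $G_\omega$ for these blocks.

  By correlated sampling \cite{KleinbergTardos02}, there is a random
  map $\sigma:\XX^N\to\YY$ such that each $\sigma(x)$ has law $G_x$ and
  $\sigma(x)\neq\sigma(x')$ has probability at most
  $2\tv{G_x-G_{x'}}$. Take $S$ independent copies and consider the
  conditions
  \begin{align}
    \label{Agree}
    \abs{\{s:\sigma_s(x)\neq\sigma_s(x')\}}/S
    &\le2\tv{G_x-G_{x'}}+\epsilon,
    \\
    \label{Ball}
    \abs{\{s:\sigma_s(x)\notin\YY_y\}}/S
    &\le G_x(\YY\setminus\YY_y)+\epsilon
  \end{align}
  for all $x,x',y$. There are at most $2\abs{\XX}^{2N}$ conditions and
  each fails with probability at most $e^{-2\epsilon^2S}$ by the
  Hoeffding inequality. Hence some maps satisfy them all. The
  conditions do not mention $P$ and they compare algebraic numbers, so
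  exhaustive search finds such maps.

  Suppose now that the setting fits. By (\ref{Prior}) and
  (\ref{Hellinger}),
  \begin{align}
    \ln(1/Z)\le r+\ln16+250(2+B)r\le\Lambda.
  \end{align}
  Theorem~\ref{theoGibbs} and the Pinsker inequality give
  $\E\tv{G_\omega-G}\le\epsilon$. By the last condition in (\ref{Fit}),
  $\E\tv{G_X-G}\le2\epsilon$ for $X:=X_1^N$. Let $X'$ be an independent
  copy of $X$ and let $y^s$ be a most probable value of $\sigma_s(X)$.
  Then (\ref{Agree}) gives
  \begin{align}
    \frac1S\sum_sP(\sigma_s(X)\neq y^s)
    \le\frac1S\sum_sP(\sigma_s(X)\neq\sigma_s(X'))\le9\epsilon.
  \end{align}
  So $P(\sigma_s(X)=y^s)\ge3/4$ for all but $36\epsilon S$ seeds.

  By (\ref{Gibbs}), the set of $y$ with $LD(p\|q_y)>2\Lambda$ has
  $G$-measure at most $e^{-2\Lambda}/Z\le\epsilon$. Every other $y$
  satisfies $d(p,q_y)\le\rho$. Fix one of them. Then
  $G(\YY\setminus\YY_y)\le\epsilon$, and (\ref{Ball}) gives
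  $S^{-1}\sum_sP(\sigma_s(X)\notin\YY_y)\le4\epsilon$. Hence, after
  discarding at most $6\epsilon S$ further seeds, we have
  $y^s\in\YY_y$. More than $S/2$ seeds remain. For each of them,
  $q^s:=q_{y^s}$ satisfies $d(p,q^s)\le3\rho$, so
  $D(p\|q^s)\le2B\cdot9\rho^2=\eta$.
\end{proof}

\section{Random facts}
\label{secFacts}

Two obstacles remain. The selected model is complex but not random,
and a predictor is not told a good seed. We overcome the second by
reading the seed from the length of the text. The length carries only
about $\log N$ bits, all of which are spent on selection. Therefore
the extraction of randomness has to reuse the same seed, although the
model depends on it.

\begin{theorem}
  \label{theoFacts}
  For every code $Q$ there is a predictor $g$ with the following
  property. Let $\gamma>0$. Suppose that there is a sequence of
  settings and integers $m\le N$ such that $N\to\infty$,
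  $m\ge N^{\gamma-o(1)}$, and for each of them:
  \begin{enumerate}
  \item numbers $\ell,k,k',L,r,m$ are powers of two,
  \item the setting fits $P$ and the restriction of $Q$ to $\XX^n$,
  \item every model $q$ with $D(p\|q)\le\eta$ has $K(q)\ge2m$.
  \end{enumerate}
  Then there is a random $z$ such that
  $P(U_g(X_1^{N'}|z)>(N')^{\gamma-o(1)})\ge3/4$ along a sequence of
  lengths $N'\to\infty$. In particular, $\beta_F\ge\gamma$.
\end{theorem}
\begin{proof}
  We first assign labels to models. Fix any setting and $m$, and take
  the maps from Theorem~\ref{theoSelect}. A \emph{cluster} is a set of
  $S/4$ pairs $(s,\sigma_s(x))$ with distinct seeds $s$ and a common
  text $x$. There are at most $\abs{\XX}^N2^S\le2^{2S}$ clusters. We
  claim that there are labels $\lambda(s,q)\in\{0,1\}^m$, for $q$ in
  the range of $\sigma_s$, with this property:
  \begin{quote}
    ($*$) For no set $W\subset\{0,1\}^m$ with $\abs{W}\le2^{m-12}$ are
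    there $2^m$ pairwise disjoint clusters with all their labels in
    $W$.
  \end{quote}
  Indeed, independent uniform labels violate ($*$) with probability at
  most
  \begin{align}
    2^{2^m}\left(2^{2S}\cdot 2^{-12S/4}\right)^{2^m}<1.
  \end{align}
  Let $\lambda$ be the first such labeling found by exhaustive search.

  Now we define the predictor. Fix a simple self-delimiting encoding
  $c$ of a binary string $u$ together with the logarithms of
  $\ell,k,k',L,r,m$. For $m\le N$, its length is
  $O(\abs{u}+\log\log N)$. Given a text of length $N'$, the predictor
  reads such an encoding from the lowest binary digits of $N'$. It
  checks that the remaining digits form a number $S+s$ with
  $1\le s\le S$, in which case $N'\ge N$. It then takes the first $N$
  symbols $x$ of the text and predicts the string
  $u\,\lambda(s,\sigma_s(x))$. It answers $2$ beyond this string, and
  everywhere if $N'$ is not of the required form. All searches involved
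  terminate regardless of the source, so $g$ is total. For a fixed $u$,
  \begin{align}
    \label{Length}
    N'\le(2S+1)2^{\abs{c}}=N^{1+o(1)}.
  \end{align}

  It remains to construct $z$. Let $\mathcal{R}$ be the set of
  sequences with $K(z_1^i)\ge i-1$ for all $i$. It is closed and has
  uniform measure at least $1/2$ by the Kraft inequality. The
  \emph{density} of a string is the conditional measure of
  $\mathcal{R}$ given that prefix. Densities are upper semicomputable.
  Call a string \emph{safe} if its density is at least $1-2^{-13}$. By
  the Lebesgue density theorem, every string of positive density has a
  safe extension.

  Let $u$ be safe and take a setting and $m$ from the assumed sequence.
  Let $W$ be the set of $v\in\{0,1\}^m$ such that $uv$ has density less
  than $1/2$. Then $\abs{W}\le2^{m-12}$, and $W$ can be enumerated
  given $u$ and $m$. We claim that if $N$ is large enough, then
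  $\lambda(s,q^s)\notin W$ for some good seed $s$.

  Suppose not. While enumerating $W$, put a cluster on a list whenever
  all its labels have appeared in $W$ and it is disjoint from the
  clusters listed earlier. By ($*$), fewer than $2^m$ clusters are ever
  listed. On the other hand, the expected number of good seeds with
  $\sigma_s(X_1^N)=q^s$ is at least $3S/8$. So there is a cluster
  consisting of pairs $(s,q^s)$ with good $s$. All its labels lie in
  $W$, hence it intersects a listed cluster. Thus some $q^s$ is
  determined by $u$, the setting, $m$, $s$, and an $m$-bit position on
  the list. We obtain
  \begin{align}
    2m\le K(q^s)\le m+O(\abs{u}+\log N),
  \end{align}
  which is false for large $N$. The claim follows.

  Start with a safe $u_1$. Given a safe $u_i$, choose a setting so far
  along the sequence that the claim holds and, by (\ref{Length}),
  $m\ge(N')^{\gamma-1/i}$ and $N'\ge i$ for every seed. Take a good seed
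  with $v_i:=\lambda(s,q^s)\notin W$ and let $u_{i+1}$ be a safe
  extension of $u_iv_i$. The limit $z$ of strings $u_i$ lies in the
  closed set $\mathcal{R}$, so it is random. At the length $N'$ that
  encodes the choices of step $i$, the predictor outputs the prefix
  $u_iv_i$ of $z$ with probability at least $3/4$.
\end{proof}

\section{Converse theorems}
\label{secConverse}

We can now derive the main results by choosing settings. To verify the
first condition in (\ref{Fit}), we note that for any positive $Q$ with
$\sum_xQ(x)\le1$, the negative part of $\ln(P/Q)$ has expectation at
most $1$. Hence by the Markov inequality,
\begin{align}
  \label{Markov}
  P\left(\ln\frac{P(X_1^n)}{Q(X_1^n)}>r\right)
  \le\frac1r\left(\E\ln\frac{P(X_1^n)}{Q(X_1^n)}+1\right).
\end{align}
For a code $Q$, the last expectation is at most $n^{\beta_Q+o(1)}$
since $H(X_1^n)\ge nh$. We begin with the qualitative statement.

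\begin{theorem}
  \label{theoIff}
  Suppose that the source is polynomially mixing and $\beta_Q<1$ for
  some code $Q$, as is the case if $\beta_{\MM}<1$. Then the source is
  perigraphic if and only if $\delta>0$. In particular, it is
  perigraphic if $\beta_1<\beta_2$.
\end{theorem}
\begin{proof}
  Necessity is contained in Theorem~\ref{theoUpper}. Let $\delta>0$. By
  (\ref{Monotone}), there is a sequence of powers of two $\ell$ with
  $\Delta(\ell)=\ell^{\delta+o(1)}$. We take $k$, $L$, and $k'$, in
  this order, to be sufficiently high fixed integer powers of $\ell$,
  and we put $r:=L/\ell^3$. First, $k$ is chosen so that
  $b(k)\le\ell^{-3}$. Next, $L$ is chosen so that
  $r\ge n^{(1+\beta_Q)/2}$, which is possible since $\beta_Q<1$.
  Finally, $k'$ is chosen so that $Lt\,b(k')\le1/100$. By
  (\ref{Markov}), the setting fits for large $\ell$.

  Here $B=O(\ell)$, so $\eta=O(1/\ell)$. Theorem~\ref{theoComplex} with
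  $\nu=\ell$ shows that all models with $D(p\|q)\le\eta$ have
  $K(q)\ge\Delta(\ell)-O(\log\ell)$. So we may take
  $m=\ell^{\delta+o(1)}$. As $N$ is bounded by a polynomial in $\ell$,
  Theorem~\ref{theoFacts} applies with some $\gamma>0$.
\end{proof}

With short memory, blocks and gaps can be of negligible length, and we
obtain an explicit exponent.
\begin{theorem}
  \label{theoSharp}
  For a source with short memory and a code $Q$ with $\beta_Q<1$,
  \begin{align}
    \label{General}
    \beta_F\ge\frac{\beta_2}{1-\beta_2}\cdot\frac{1-\beta_Q}{1+\beta_Q}.
  \end{align}
  The bound is achieved by a predictor that depends only on $Q$. In
  particular, if $\beta_2=\beta_{\MM}=\beta<1$ then
  $\beta/(1+\beta)\le\beta_F\le\beta$.
\end{theorem}
\begin{proof}
  Write $\beta:=\beta_2$ and $\beta':=\beta_Q$. We may assume
  $\beta>0$. Let $\nu\to\infty$ along a sequence with
  $\E K(X_1^\nu)-\nu h=\nu^{\beta+o(1)}$. By short memory, there are
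  powers of two $\ell=\nu^{o(1)}$ such that $b(\ell)+h_{\ell-1}-h$
  decays faster than every power of $\nu$. Put $k:=k':=\ell$. Fix
  $\epsilon>0$ and choose powers of two
  \begin{align}
    \label{Choice}
    L=\nu^{(1-\beta+\epsilon)/(1-\beta')+o(1)},
    \qquad r=L^{\beta'+o(1)}.
  \end{align}
  Since $n=L^{1+o(1)}$, inequality (\ref{Markov}) lets us choose $r$ so
  that the first condition in (\ref{Fit}) holds. The other two hold for
  large $\nu$ by the choice of $\ell$. As $B=\nu^{o(1)}$, we have
  \begin{align}
    \eta=\nu^{\beta-1-\epsilon+o(1)},
    \qquad N=L^{1+\beta'+o(1)}.
  \end{align}
  By Theorem~\ref{theoComplex}, every model with $D(p\|q)\le\eta$
  satisfies
  \begin{align}
    \label{Large}
    K(q)&\ge\nu^{\beta+o(1)}-\ell\log\abs{\XX}-\nu(h_{\ell-1}-h)
    -2\nu\eta-O(\log\nu)
    \nonumber\\
    &=\nu^{\beta+o(1)}.
  \end{align}
  So we may take $m=\nu^{\beta+o(1)}$, for which
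  \begin{align}
    \frac{\log m}{\log N}\to
    \frac{\beta(1-\beta')}{(1-\beta+\epsilon)(1+\beta')}.
  \end{align}
  Letting $\epsilon$ tend to zero slowly along the sequence and
  applying Theorem~\ref{theoFacts} gives (\ref{General}). The last
  claim follows with $Q=\mathbb{P}$ by (\ref{Words}) and
  Theorem~\ref{theoUpper}.
\end{proof}

For common information, no computable code is needed. Kolmogorov
complexity can serve in its place, because the text itself tells us
how long to wait for programs to halt.
\begin{theorem}
  \label{theoCommon}
  For a source with short memory and $\beta_2<1$,
  \begin{align}
    \frac{\beta_2}{1+\beta_2}\le\beta_C\le\beta_2.
  \end{align}
\end{theorem}
\begin{proof}
  The upper bound is in Theorem~\ref{theoUpper}. For the lower bound,
  let $\beta:=\beta_2>0$ and choose $\nu,\ell,k,k',L$ as in the
  previous proof with $\beta':=\beta$. This determines $n$.

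  Enumerate the halting programs of length at most $c_0n$, where the
  integer $c_0$ is such that $K(x)\le c_0n$ for all $x\in\XX^n$. Let
  $i_1$ be their number, and let $i(x)$ be the position of the first
  program of length $K(x)$ that outputs $x$. Let $i_0$ be an integer
  median of $i(X_1^n)$. Let $i_*$ be the integer in $[i_0,i_1]$
  divisible by the highest power of two, say $2^e$. It is the only
  multiple of $2^e$ in this interval. Hence it is obtained from any
  integer in the interval by rounding up or down to a multiple of
  $2^e$.

  Let $K_*(x)\le\infty$ be the least length of a program for $x$ among
  the first $i_*$. Let $Q$ be the distribution on $\XX^n$ proportional
  to $\abs{\XX}^{-n}+2^{-K_*(x)}$. If $i(x)\le i_0$, which has
  probability at least $1/2$, then $Q(x)\ge2^{-K(x)-1}$. Applying
  (\ref{Markov}) to the function $2^{-K(x)-1}$, we see that the first
  condition in (\ref{Fit}) holds for $r\ge4(\Delta(n)+2)$. Thus $r$ can
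  be chosen as in (\ref{Choice}), and the setting fits $P$ and $Q$.

  If instead $i(x)\ge i_0$, then $x$, $K(x)$, $e$, and one more bit
  suffice to compute $i_*$, so $K(Q|x)=O(\log n)$. Text $X_1^N$
  contains three blocks of length $n$ separated by gaps of length $n$.
  With probability at least $7/8-3b(n)\ge3/4$, one of them has
  $i(x)\ge i_0$. Fix a good seed $s$ in Theorem~\ref{theoSelect}. With
  probability at least $1/2$, we can both recover $Q$ and obtain
  $q^s=\sigma_s(X_1^N)$. In this case $K(q^s|X_1^N)\le c\log N$ for a
  constant $c$. By (\ref{Large}), $C_c(N)\ge K(q^s)\ge\nu^{\beta+o(1)}$.
  It remains to let $\epsilon\to0$.
\end{proof}

\section{Noisy Oracle processes}
\label{secNoisy}

In this section we show that the exponent $\beta/(1+\beta)$ cannot be
improved. Our examples belong to the following family over the
alphabet $\{0,1,2\}$.
\begin{definition}
  Let $\mu$ be a distribution on binary strings $y$, called addresses,
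  such that $\abs{y}$ has all moments finite and the possible values of
  $\abs{y}+2$ have greatest common divisor $1$. Let $\xi_y\in[0,1]$ be
  fixed biases. A record is a string $y2a$, where $y$ has law $\mu$ and
  the answer $a\in\{0,1\}$ equals $1$ with probability $\xi_y$. The
  record process is the stationary concatenation of independent
  records.
\end{definition}
Such a process is unifilar with countably many states. The state $Y_i$
is the part of the current record that precedes $X_i$.
\begin{theorem}
  \label{theoRecord}
  Every record process has short memory, and $h=H(X_0|Y_0)$.
\end{theorem}
\begin{proof}
  If $X_{-k}^{-1}$ contains symbol $2$ twice, then it determines $Y_0$.
  Otherwise it is covered by at most three records, and the probability
  of this decays faster than any power of $k$. So $h_k-H(X_0|Y_0)$
  decays equally fast, whereas $h\ge H(X_0|Y_0)$.

  By the coupling inequality, $b(k)$ is at most the probability that
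  two independent stationary copies do not start a record
  simultaneously within $k$ steps. For an aperiodic renewal law with
  all moments finite, this coupling time also has all moments finite
  \cite{Lindvall79}.
\end{proof}

Fix $\theta\in(0,1)$ and put
\begin{align}
  \label{Geometric}
  \mu(y):=(1-\theta)(\theta/2)^{\abs{y}},
  \qquad \beta:=\frac{1}{1-\log\theta},
\end{align}
so that $\theta/2=2^{-1/\beta}$ and $\beta$ ranges over $(0,1)$. List
the addresses by length and then lexicographically. If the consecutive
biases are the bits of a random sequence, we recover the Oracle
process, for which $\beta_F=\beta_2=\beta_{\MM}=\beta$
\cite[Theorem 9]{Debowski20}. Also $\beta_C=\beta$ there, since the
first $n^{\beta-\epsilon}$ addresses all occur in $X_1^n$ with
probability tending to one. We now draw the biases independently and
uniformly from $[0,1]$ and keep them fixed. We call the resulting
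ergodic source a \emph{noisy Oracle process}.

\begin{theorem}
  \label{theoNoisy}
  For almost every choice of biases, the noisy Oracle process satisfies
  \begin{align}
    \beta_2=\beta_3=\beta_{\MM}=\beta,
    \qquad
    \beta_F=\beta_C=\frac{\beta}{1+\beta}.
  \end{align}
\end{theorem}
\begin{proof}
  Put $\gamma:=\beta/(1+\beta)$. By (\ref{Words}) and Theorems
  \ref{theoSharp}--\ref{theoRecord}, it suffices to prove
  $\beta_{\MM}\le\beta$, $\delta\ge\beta$, and
  $\beta_F,\beta_C\le\gamma$.

  The first bound holds for arbitrary biases, by an argument from
  \cite{Debowski20}. Let $V_n$ be the number of distinct states among
  $Y_1,\ldots,Y_n$. Restricting the automaton to these states shows
  that $\hat{\mathbb{P}}(X_1^n|V_n)\ge P(X_1^n|Y_1)$. By the Markov
  inequality, $P(X_1^n|Y_1)<w_n\mathbb{P}(X_1^n)$ has probability at
  most $w_n$. States $y$ and $y2$ have stationary probabilities at most
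  $2^{-\abs{y}/\beta}$. Hence
  \begin{align}
    \E\MM(X_1^n)\le nw_n+\E V_n
    \le1+2\sum_{j\ge0}2^j\min\{1,n2^{-j/\beta}\}=O(n^\beta).
  \end{align}

  For the second bound, let $m:=\lfloor n^{\beta-\epsilon}\rfloor$ and
  let $w$ list the indicators of $\xi_y>1/2$ for the first $m$
  addresses. Almost surely, $K(w)\ge m-O(1)$. Each of these addresses
  has $\mu(y)\ge(1-\theta)m^{-1/\beta}$. So for a fixed odd $R$, it
  occurs in at least $R$ complete records after the first symbol $2$ of
  $X_1^n$ with probability tending to one, uniformly in $y$. The
  majority of $R$ answers misjudges the indicator with a probability
  $e_R(\xi_y)$, where $\int_0^1e_R\to0$ as $R\to\infty$. Take $R$ large.
  By the strong law of large numbers for the biases, the expected
  fraction of wrong guesses is eventually below $1/100$. Encoding the
  positions of errors gives $\E K(w|X_1^n)\le m/2$. Hence
  $\Delta(n)\ge m/2-O(1)$ by (\ref{Star}), and $\delta\ge\beta$.

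  For the third bound, we will show that almost surely, for all large
  $n$ and all strings $w$,
  \begin{align}
    \label{NoCommon}
    P(K(w|X_1^n)\le\log^2n)\ge n^{-2}
    \quad\Longrightarrow\quad K(w)=O(n^\gamma\log^2n).
  \end{align}
  This gives $\beta_C\le\gamma$ at once. Applied to $w=z_1^m$ with
  $m=\lceil n^\gamma\log^3n\rceil$, it gives
  $P(U_g(X_1^n|z)>m)<n^{-2}$ for any predictor $g$, any random $z$, and
  large $n$. Since $U_g=O(n)$, we obtain $\beta_F\le\gamma$ as well.

  Call an address \emph{short} if $\abs{y}\le\gamma\log n$ and
  \emph{long} otherwise. There are at most $2n^\gamma$ short addresses,
  and each long one satisfies $n\mu(y)\le n^{1-\gamma/\beta}=n^\gamma$.
  Let $T:=\lceil6n^\gamma\rceil$. Apart from the initial record, the
  text involves at most $n$ independent records. So a long address $y$
  is answered more than $T$ times with probability at most
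  $(en\mu(y)/T)^T\le n\mu(y)2^{1-T}$. Define a modified text
  $\tilde X$ of length $n$ by rounding $\theta$ and the short biases to
  $\lceil8\log n\rceil$ binary digits, and by replacing with $0$ all
  answers at a long address after the first $T$. Whatever the biases,
  the laws of $X_1^n$ and $\tilde X$ are within distance $O(n^{-7})$.

  Condition on the short biases. Represent each long bias as
  $\xi_y=\Phi(\Gamma_y)$, where $\Gamma_y$ are independent standard
  normal variables and $\Phi$ is their distribution function. The first
  $T$ answers at $y$ can be generated as the indicators of
  $\Gamma_y+\zeta_{y,i}>0$, $i\le T$, with independent standard normal
  $\zeta_{y,i}$. Let $\Gamma'_y$ be the mean of these $T$ sums, rescaled
  to unit variance. The deviations of the sums from their mean are
  independent of $(\Gamma_y,\Gamma'_y)$. Hence $\tilde X$ depends on
  $\Gamma$ only through $\Gamma'$. The pairs $(\Gamma_y,\Gamma'_y)$ are
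  independent and normal with squared correlation $\rho^2=T/(T+1)$. For
  such pairs, the hypercontractive inequality \cite{Nelson73} states
  that
  \begin{align}
    \label{Nelson}
    \E\left[\E[f(\Gamma')|\Gamma]^2\right]
    \le\left(\E\abs{f(\Gamma')}^{1+\rho^2}\right)^{2/(1+\rho^2)}.
  \end{align}

  Put $c:=\lceil\log^2n\rceil$. Let $F_w$ be the conditional
  probability of $K(w|\tilde X)\le c$ given $\Gamma$, and let
  $a_w:=\E F_w$. The Kraft inequality gives $\sum_wa_w\le2^c$. Apply
  (\ref{Nelson}) to the conditional probability $f\in[0,1]$ of the same
  event given $\Gamma'$. We obtain
  \begin{align}
    \E F_w^2\le a_w^{1+1/(2T+1)}.
  \end{align}
  Call $w$ \emph{rare} if $a_w\le2^{-2c(2T+1)}$. Summing over rare
  strings gives $\sum\E F_w^2\le2^{-c}$. Thus the probability that some
  rare $w$ has $F_w\ge n^{-3}$ is at most $n^62^{-c}$, which is
  summable in $n$. By the Borel-Cantelli lemma, almost surely for large
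  $n$, no string satisfying the premise of (\ref{NoCommon}) is rare.

  Finally, the law of $\tilde X$ averaged over the long biases is
  computable from $O(n^\gamma\log n)$ bits, which specify $n$, $T$, the
  length threshold, and the rounded parameters. Given these bits,
  $2^{-c}a_w$ is a lower semicomputable semimeasure. By the coding
  theorem \cite{LiVitanyi08}, a string that is not rare has
  $K(w)\le c+2c(2T+1)+O(n^\gamma\log n)$. This proves (\ref{NoCommon}).
\end{proof}

Record processes also explain why Theorem~\ref{theoFacts} speaks of a
sequence of lengths, which is all that the definition of $\beta_F$
requires. Miller \cite{Miller11} constructed a sequence $v$ with
$\liminf_mK(v_1^m)/m=1/2$ that computes no random sequence. Use its
bits as the biases, with a rational $\theta$ in (\ref{Geometric}).
Then $\beta_{\MM}\le\beta$ as above, and $\beta_2\ge\beta$ by
(\ref{Star}) applied to prefixes of $v$. If we had
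$P(U_g(X_1^n|z)>n^\epsilon)>1/2$ for \emph{all} large $n$, then $z$
would be computable from $P$, hence from $v$. So the statement for all
large lengths is false.

\section{Deep Oracle processes}
\label{secDeep}

It remains to show that Theorems \ref{theoIff} and \ref{theoSharp}
need the assumption $\beta_Q<1$. We will use oracles that have short
descriptions but look like coin flips to every given predictor for a
superpolynomially long time.

\begin{theorem}
  \label{theoDeep}
  There is a record process with $\beta_2=1/2$ and $\beta_F=0$.
\end{theorem}
\begin{proof}
  For $j\ge1$, put $M_j:=2^{(j+2)!}$, $\ell_j:=(j+3)!-1$, and
  $N_j:=2^{\ell_j/8}$. Then $M_j=N_j^{o(1)}$ and $M_{j+1}=2N_j^8$. With
  probability $1/M_j$, the address is uniform on $\{0,1\}^{\ell_j}$ and
  the answer is read from a table
  $\tau_j:\{0,1\}^{\ell_j}\to\{0,1\}$. We call this a record of level
  $j$. With the remaining probability, the address is empty and the
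  answer is $0$. This defines a record process for any tables.

  We choose the tables inductively. Given $\tau_1,\ldots,\tau_{j-1}$
  and a candidate $\tau$, let $P_\tau$ be the source that uses these
  tables and has the empty address in place of all levels above $j$.
  Let $\bar P$ be the average of $P_\tau$ over all $\tau$. Consider
  triples $(g,n,m)$, where $g$ is a predictor among the first $j$
  partial computable functions and $m\le n\le N_j$. Each triple defines
  disjoint events $A_w\subset\XX^n$, $w\in\{0,1\}^m$, on which the
  first $m$ predictions of $g$ form $w$. Call $\tau$ \emph{typical} if
  \begin{align}
    \label{Typical}
    \abs{P_\tau(A_w)-\bar P(A_w)}\le\frac{1}{3N_j}
  \end{align}
  for all triples and all $w$.

  Two independently generated texts of length $n$ consult a common
  address of level $j$ with probability at most
  $n^22^{-\ell_j}\le N_j^{-6}$. If they do not, it makes no difference
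  whether they use one uniformly random table or two independent ones.
  Comparing the probabilities that both texts fall into the same $A_w$,
  we get
  \begin{align}
    \sum_w\operatorname{Var}_\tau P_\tau(A_w)\le N_j^{-6}.
  \end{align}
  There are at most $jN_j^2$ triples. By the Chebyshev inequality, the
  fraction of atypical tables is at most $9j/N_j^2<1/2$. A Hamming ball
  of relative radius $1/4$ contains a fraction at most
  $\exp(-2^{\ell_j}/8)$ of all tables. Hence a greedy search produces a
  list of $2^{M_j}$ typical tables at pairwise relative distances at
  least $1/4$. Let $\tau_j$ be a member of this list with
  $K(\tau_j)\ge M_j$. The list is computable from the earlier tables
  and $j$ bits that tell which of the first $j$ functions are
  predictors. Therefore $K(\tau_1,\ldots,\tau_j)=O(M_j)$.

  We check that $\beta_2=1/2$. For $n=cM_j^2$ with a large constant
  $c$, the text contains $10M_j$ readable records of level $j$ with
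  probability tending to one. Another table on the list agrees with all
  of them with probability at most $2^{M_j}(3/4)^{10M_j}\to0$. So
  $\E K(\tau_j|X_1^n)=o(M_j)$, and (\ref{Star}) gives $\beta_2\ge1/2$.
  For the opposite bound, replace all answers with $0$. The resulting
  record process is computable and has the same entropy rate by
  Theorem~\ref{theoRecord}. Its texts thus have expected complexity
  $nh+O(\log n)$. To restore the answers, describe the tables with
  $M_j\le\sqrt n$, and list the answer of the initial record and the
  answers of higher levels. This takes $O(\sqrt n)$ bits on average.

  Finally, fix a predictor $g$, a random $z$, and $0<\epsilon<1$. For
  large $n$, take $j$ with $N_{j-1}<n\le N_j$ and put
  $m:=\lceil n^\epsilon\rceil$. On $\XX^n$, the distance between $P$
  and $P_{\tau_j}$ is $O(\sum_{i>j}(n+\ell_i)/M_i)=O(N_j^{-6})$.
  Suppose that $P(U_g(X_1^n|z)>m)\ge1/n$. Then (\ref{Typical}) gives
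  $\bar P(A_w)\ge1/(2n)$ for $w=z_1^m$. At most $2n$ strings have this
  property, and they can be listed given $g$, $n$, $m$, and
  $\tau_1,\ldots,\tau_{j-1}$. Hence
  $K(z_1^m)=O(M_{j-1}+\log n)=n^{o(1)}$, contrary to the randomness of
  $z$. Since $U_g=O(n)$, we conclude that $\E U_g(X_1^n|z)\le m+O(1)$.
  As $\epsilon$ was arbitrary, $\beta_F=0$.
\end{proof}

For this source, $\beta_C\ge1/3$ by Theorem~\ref{theoCommon}, while
$\beta_Q\ge 1$ for every code by Theorem~\ref{theoIff}. Its texts do
share strings of power-law complexity, but no predictor that always
halts can turn them into facts at a power-law rate.

\end{document}
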